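# Sharp Efficiency Limits of Downsampling for Imbalanced Classification with Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary generalized linear model is often fitted to imbalanced data by keeping all positives and a fraction $\alpha$ of the negatives. Chen et al. (2025) state a normal limit for a pseudo maximum likelihood estimator. They assume compact covariates, a tail condition on the link, and at least as many retained negatives as positives, in order of magnitude. We construct an estimator that is asymptotically normal and locally minimax without these restrictions.

In their setting, with order $N$ positives and $m$ retained negatives, our Gaussian limit holds whenever $m\gg\sqrt N$, while the pseudo maximum likelihood estimator can fail once $m\ll N^{3/2}$. The threshold $\sqrt N$ is sharp, and we find the non-Gaussian limit below it. We also characterize lossless downsampling and the cost-optimal rate. Keeping far more negatives than positives need not preserve efficiency. For logistic regression with Student covariates, the best attainable efficiency is $\alpha\log(1/\alpha)/(1-\alpha)$ even as the event rate vanishes.

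## 1 Introduction

When one class is rare, most of the cost of fitting a classifier is spent on the other class. Discarding most negatives removes this cost. It also raises three questions: how should the retained data be used, how much accuracy is lost, and how many negatives should be kept?

Chen, Blanchet, Dembczynski, Nern and Flores [1] study these questions in the model $\mathbb P(Y=1\mid X=x)=\bar F(\tau_n+\theta_*^Tx)$ with $\tau_n\to\infty$. Put $N=n\bar F(\tau_n)$ and $m=n\alpha$. Their main theorem states that a pseudo maximum likelihood estimator (pseudo MLE) has a centered normal limit at rate $\sqrt N$. It assumes compact covariates, convergence of $\bar F(\tau_n+\cdot)/\bar F(\tau_n)$ with three derivatives, $(1-\alpha)^2N/m\to c<\infty$, and positivity of a matrix that depends on $c$. No lower bound is given.

**Contributions and Overview of Results.**

1. We prove a limit theorem for a new estimator and a matching local minimax bound (Theorems 1 and 2). The link, covariate law, parameter and downsampling rate may all vary with $n$. No tail limit is needed.
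2. In the setting of [1], we allow $m$ to diverge arbitrarily slowly (Theorem 3). The limit is Gaussian for $m\gg\sqrt N$. Below this threshold a chi-square term appears in one direction, and no estimator improves its order (Proposition 2).
3. We characterize lossless downsampling (Theorem 4). The familiar condition $\alpha\gg p_1:=\mathbb P(Y=1)$ is not sufficient in general. Logistic regression with Student covariates loses information at every fixed $\alpha<1$. Probit regression with Gaussian covariates has a sharp cutoff at $\alpha=p_1^{1/(1+|\theta_*|^2)+o(1)}$ (Propositions 3 and 4).
4. We determine the rate that minimizes variance times cost. Balancing the classes is always within a factor of two of this optimum (Theorem 5).

A new estimator is needed even under the hypotheses of [1]. Proposition 1 shows that Theorem 1 of [1] does not hold as stated, because the pseudo MLE can have a bias of order $N/m$.

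**Related Work.** Wang [2] derived rare-event limits for weighted and bias-corrected logistic estimators when $c<\infty$. Wang, Zhang and Wang [3] extended them to nonuniform sampling and proved that the conditional MLE is optimal within a class of conditionally unbiased estimators. The recent paper [4] adds variable selection in growing dimension and remarks that the weighted estimator has rate $\sqrt m$ when $c=\infty$. These papers impose exponential moment conditions, under which $c=0$ is lossless. Our lower bound applies to all estimators. The information we attain exceeds that of the conditional MLE by a rank-one term, which dominates in one direction when $c=\infty$. Sei [10] relates rare-event links to extreme value theory, and Fithian and Hastie [14] distinguish marginal from conditional imbalance.

For a fixed data law and fixed sampling fractions, efficient estimation from outcome-dependent samples is classical [5–8]. In that case our information matrix is the known semiparametric bound. Combining conditional scores with moment restrictions is an idea of Imbens [6]. Our contribution concerns the degenerating regimes created by imbalance, which those results do not cover.

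Su, Wang and Wang [11] obtain non-normal subsampling limits using moments of the full data. We use nothing about the discarded observations except their number. A square-root threshold for linearization also occurs in minimum distance estimation with several rates [12]. Our argument below that threshold rests on the distinction between intrinsic and parameter-effects curvature [13].

**Notation.** We write $\bar F=1-F$, $u^{\otimes2}=uu^T$, and $|\cdot|$ for the Euclidean norm. For positive definite matrices, $A_n\sim B_n$ means $B_n^{-1/2}A_nB_n^{-1/2}\to I_d$. Dependence on $n$ is usually suppressed.

## 2 Problem Setup

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. The covariate $X$ has law $\mu$ with support $\mathcal X\subset\mathbb R^d$, and

$$\mathbb P(Y=1\mid X=x)=p_{\theta_*}(x),\qquad p_\theta(x)=\bar F(\tau_n+\theta^Tx).$$

The distribution function $F$ is $C^1$ and strictly increasing. Each positive is retained, and each negative is retained independently with probability $\alpha\in(0,1)$. Let $\delta_i$ be the retention indicator.

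We observe the retained pairs and know $n,\alpha,F,\tau_n$. Both $\theta_*$ and $\mu$ are unknown. The dimension $d$ is fixed, and everything else may depend on $n$. A constant coordinate of $X$ provides an unknown intercept.

Let $a=F'/(F\bar F)$ and $a_\theta(x)=a(\tau_n+\theta^Tx)$. Define

$$s_\theta(x)=-a_\theta(x)x,\qquad w_\theta=\alpha+(1-\alpha)p_\theta,\qquad \rho_\theta=p_\theta/w_\theta .$$

These are, respectively, the gradient of the log odds, the retention probability given $X$, and the probability that a retained observation is positive. We omit the subscript at $\theta_*$ and put $q=1-p$ and $p_1=\mathbb Ep$.

## 3 Proposed Estimator

With $S=\sum_i\delta_i$, the pseudo MLE $\hat\theta^P$ of [1] maximizes

$$L_n(\theta)=\sum_i\delta_i\big[Y_i\log p_\theta(X_i)+(1-Y_i)\log\{\alpha(1-p_\theta(X_i))\}\big]-S\log\Big\{\frac1S\sum_i\delta_iw_\theta(X_i)\Big\}.$$

The last term averages over the retained covariates, whose law is not $\mu$. This matters even in the example simulated in [1].

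**Proposition 1 (Bias of the Pseudo MLE).** *Let $F$ be logistic, $X\sim\mathrm{Unif}[0,1]$ and $\theta_*=1/2$. Suppose $\tau_n\to\infty$, $N\to\infty$, $\alpha\to0$, $N/m\to c<\infty$ and $m=o(N^{3/2})$. Then for some $c'>0$,*

$$\mathbb P\big(|\hat\theta^P-\theta_*|\ge c'N/m\big)\to1 .$$

*In particular $\sqrt N|\hat\theta^P-\theta_*|\to\infty$ in probability, and $\hat\theta^P$ is inconsistent if $c>0$.*

For example, $\bar F(\tau_n)=n^{-1/2}$ and $\alpha=n^{-1/3}$ satisfy all hypotheses of [1, Theorem 1], with $c=0$. The proof there shows that the mean of one score term tends to zero, but that mean must be $o(\sqrt N/n)$.

We use two exact identities instead:

$$\mathbb E[Y\mid X,\delta=1]=\rho(X),\qquad \mathbb E[\delta/w(X)]=1 .$$

For a weight function $g\ge0$, put

$$S_g(\theta)=\sum_i\delta_i\,g(X_i)X_i\{Y_i-\rho_\theta(X_i)\}.$$

This is the gradient of a convex function, because $\rho_\theta(x)$ decreases in $\theta^Tx$. The estimator is computed in three steps.

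1. Solve $S_1(\tilde\theta)=0$, and then $S_{a_{\tilde\theta}}(\check\theta)=0$.
2. Evaluate $\hat J=\sum_i\delta_i[\rho_\theta(1-\rho_\theta)s_\theta^{\otimes2}](X_i)$ and $\hat v=\sum_i\delta_i[(1-w_\theta)/w_\theta^2](X_i)$ at $\theta=\check\theta$.
3. Let $\hat\theta$ be a measurable minimizer of

$$Q(\theta)=(\theta-\check\theta)^T\hat J(\theta-\check\theta)+\frac{\hat M(\theta)^2}{\hat v},\qquad \hat M(\theta)=n-\sum_i\frac{\delta_i}{w_\theta(X_i)} .$$

If Step 1 has no unique solution or $\hat J$ is singular, set $\hat\theta=0$. At $\alpha=1$ one would simply use $\check\theta$.

## 4 Asymptotic Normality

Define

$$J=n\mathbb E\Big[\frac{\alpha pq}{w}s^{\otimes2}\Big],\qquad b=n\mathbb E[(1-w)\rho s],\qquad v=n\mathbb E\Big[\frac{1-w}{w}\Big],\qquad V=J+\frac{bb^T}{v}.$$

Since $\alpha pq/w=w\rho(1-\rho)$, the matrix $J$ is the information in the conditional likelihood. The rank-one term is the information gained from knowing $n$.

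**Assumption 1.** There is a constant $K\ge1$, independent of $n$, with the following property. At each $z=\tau_n+\theta_*^Tx$ with $x\in\mathcal X$, we have $a(z)>0$, and $u\mapsto a(z+u/a(z))/a(z)$ is $K$-Lipschitz on $[-1/K,1/K]$.

This holds for every $\tau_n,\theta_*,\mu$ if $1/a$ is Lipschitz, as it is for the logistic, probit and Cauchy links.

**Assumption 2.** The matrix $J$ is finite and nonsingular. With $\overline a$ and $\underline a$ the supremum and infimum of $a_{\theta_*}$ on $\mathcal X$,

$$\epsilon^2:=\frac{\overline a}{\underline a}\,\sup_{\mathcal X}s^TJ^{-1}s\to0,\qquad \frac1v\sup_{\mathcal X}\frac{1-w}{w^2}\to0 .$$

Both conditions say that no single observation is influential. Jensen's inequality gives $v\ge n(1-\alpha)(1-p_1)/\mathbb Ew$, so

$$\frac1v\sup_{\mathcal X}\frac{1-w}{w^2}\le\frac{\mathbb Ew}{n(1-p_1)\inf_{\mathcal X}w^2}.\tag{1}$$

**Remark 1.** Unbounded covariates are covered by truncation. If $n\mu(\mathcal X_n^c)\to0$, conditioning $\mu$ on $\mathcal X_n$ changes the data law by $o(1)$ in total variation. It then suffices to check the assumptions, and compute $J,b,v$, under the conditioned law. The estimator does not use $\mathcal X_n$.

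Let $M(\theta)=\mathbb E\hat M(\theta)=n\mathbb E[1-w/w_\theta]$, whose gradient at $\theta_*$ is $b$. Set

$$\Gamma(\theta)=\begin{pmatrix}J^{1/2}(\theta-\theta_*)\\ M(\theta)/\sqrt v\end{pmatrix},\qquad \Psi(\theta)=V^{-1/2}\Big\{J(\theta-\theta_*)+\frac{bM(\theta)}v\Big\}.$$

If $M$ were linear, $\Psi(\theta)$ would equal $V^{1/2}(\theta-\theta_*)$. Also put

$$\beta=\frac{|J^{-1/2}b|}{\sqrt v},\qquad \kappa=\frac{n\mathbb E[(1-w)\rho\,|J^{-1/2}s|]}{\sqrt v}.$$

Here $\beta$ is the standardized slope of $M$, and $\epsilon\kappa$ controls its nonlinearity. Finally, let $\xi=(J^{-1/2}U,W)\in\mathbb R^{d+1}$, where

$$U=\sum_i\delta_i\{Y_i-\rho(X_i)\}s(X_i),\qquad W=\frac1{\sqrt v}\sum_i\Big(\frac{\delta_i}{w(X_i)}-1\Big).$$

**Theorem 1 (Asymptotic Normality).** *Let Assumptions 1 and 2 hold.*

*(a) If $\epsilon\kappa\to0$, and in particular if $\epsilon^2p_1/\alpha\to0$, then*

$$V^{1/2}(\hat\theta-\theta_*)\overset d\to\mathcal N(0,I_d).$$

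*(b) If $\epsilon\kappa=o(1+\beta)$, then $\Psi(\hat\theta)\overset d\to\mathcal N(0,I_d)$ and $Q(\theta_*)-Q(\hat\theta)\overset d\to\chi^2_d$.*

*(c) With no further condition, $\Gamma(\hat\theta)=O_P(1)$ and*

$$|\xi-\Gamma(\hat\theta)|^2=\inf_\theta|\xi-\Gamma(\theta)|^2+o_P(1).$$

*Moreover $\xi\overset d\to\mathcal N(0,I_{d+1})$ if $v\to\infty$, and (a) applies if $v$ is bounded.*

Part (b) gives confidence regions as level sets of $Q$, even when $\hat\theta$ is not asymptotically normal. The next theorem shows that the criterion in (c) is the limiting likelihood. Write $P_{\theta,\mu}$ for the law of the observed data.

**Theorem 2 (Local Minimax Optimality).** *Let Assumptions 1 and 2 hold.*

*(a) For every deterministic sequence $\theta_n$ with $\Gamma(\theta_n)=O(1)$, there are covariate laws $\mu'$ with $d\mu'/d\mu\to1$ uniformly such that*

$$\log\frac{dP_{\theta_n,\mu'}}{dP_{\theta_*,\mu}}=\Gamma(\theta_n)^T\xi-\tfrac12|\Gamma(\theta_n)|^2+o_P(1).$$

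*(b) Suppose $\epsilon\kappa=o(1+\beta)$. For each $u\in\mathbb R^d$ there are such alternatives $(\theta_{n,u},\mu_{n,u})$, with $\Psi(\theta_{n,u})=u$ for large $n$. For all estimators $T_n$ and every bounded, uniformly continuous loss $\mathcal L\ge0$ with convex symmetric sublevel sets,*

$$\sup_{\mathcal U\subset\mathbb R^d\text{ finite}}\ \liminf_n\ \max_{u\in\mathcal U}\ \mathbb E_{n,u}\,\mathcal L\big(\Psi(T_n)-\Psi(\theta_{n,u})\big)\ge\mathbb E\mathcal L(Z),\qquad Z\sim\mathcal N(0,I_d).$$

*Equality holds for $T_n=\hat\theta$. If $\epsilon\kappa\to0$, the same statements hold for the loss $\mathcal L(V^{1/2}(T_n-\theta_{n,u}))$.*

**Remark 2.** The proofs also allow a known sampling probability $\alpha(x)$ that is bounded away from zero for each $n$. Only (1) and the sufficient condition $\epsilon^2p_1/\alpha\to0$ use that $\alpha$ is constant.

**Rare-Event Limits.** We now specialize to the setting of [1].

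**Assumption 3.** The law $\mu$ and parameter $\theta_*$ are fixed, $\mathcal X$ is compact, and $\mathbb E[XX^T]$ is nonsingular. We have $\pi_n:=\bar F(\tau_n)\to0$ and $N=n\pi_n\to\infty$. On a compact interval containing $\{\theta_*^Tx:x\in\mathcal X\}$ in its interior, $h_n=\bar F(\tau_n+\cdot)/\pi_n$ converges in $C^2$ to a function $h$ with $h>0$ and $h'<0$.

If the tail limit in [1] holds as $\tau\to\infty$ through all real values, then $h(y+z)=h(y)h(z)$. Hence $h$ is exponential, and their positivity condition forces $h'<0$. Since $F$ may depend on $n$, Assumption 3 also includes their rescaled Gaussian and Pareto tails.

Evaluate $h$ and its derivatives at $\theta_*^TX$, and put

$$\ell=\frac{h'}hX,\qquad \bar\ell=\mathbb E\ell,\qquad \Lambda=\mathbb E\ell^{\otimes2},\qquad \sigma_0^2=\mathbb E[1/h],\qquad H=\mathbb E[h\,(1/h)''XX^T].$$

An intercept guarantees $\bar\ell\ne0$.

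**Theorem 3 (Limits as $m\to\infty$).** *Let Assumption 3 hold and $m\to\infty$. Then Assumptions 1 and 2 hold, and $\epsilon\kappa\to0$ whenever $m/\sqrt N\to\infty$.*

*(a) If $m/N\to r\in(0,\infty]$, then $\sqrt N(\hat\theta-\theta_*)\overset d\to\mathcal N(0,\mathsf V(r)^{-1})$, where $\mathsf V(\infty)=\mathbb E[h\ell^{\otimes2}]$ and*

$$\mathsf V(r)=\mathbb E\Big[\frac{rh}{r+h}\ell^{\otimes2}\Big]+\frac{\big(\mathbb E[h\ell/(r+h)]\big)^{\otimes2}}{\mathbb E[1/(r+h)]}.$$

*(b) Suppose $m/N\to0$, $\bar\ell\ne0$ and $m/(m+\sqrt N)\to\lambda\in[0,1]$. Then $\epsilon\kappa=o(\beta)$, $b/n\to\bar\ell$, and*

$$\Big(\sqrt m(\hat\theta-\theta_*),\ \frac{(b/n)^T(\hat\theta-\theta_*)}{N^{-1/2}+m^{-1}}\Big)\overset d\to\Big(G,\ \lambda\sigma_0Z_0+\frac{1-\lambda}2G^THG\Big).$$

*Here $Z_0\sim\mathcal N(0,1)$ is independent of $G\sim\mathcal N\big(0,\ \Lambda^{-1}-(\Lambda^{-1}\bar\ell)^{\otimes2}/\bar\ell^T\Lambda^{-1}\bar\ell\big)$.*

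*(c) If $m/N\to0$, $\bar\ell=0$ and $H\succ0$, then $|\hat\theta-\theta_*|=O_P(\min\{m^{-1/2},\,N^{-1/4}+|b|/n\})$.*

For the logistic link, the first term of $\mathsf V(r)$ is the information attained in [2, Theorem 3]. If that model has an intercept, the second term improves only the intercept, in agreement with [9].

For exponential $h$ we have $H=\Lambda$, so $G^THG\sim\chi^2_{d-1}$. Thus for $d\ge2$ and $\bar\ell\ne0$, the conclusion of Theorem 1(a) holds if and only if $m/\sqrt N\to\infty$. Neither the term $m^{-1}$ nor the requirement $m\to\infty$ is specific to our estimator.

**Proposition 2 (Sharpness).** *Let Assumption 3 hold, with $d\ge2$ and $\bar\ell\ne0$.*

*(a) In Theorem 3(b), suppose $u^THu\ne0$ for some $u\perp\bar\ell$. There is a contiguous sequence of alternatives such that no estimator of $(b/n)^T\theta$ has error $o_P(N^{-1/2}+m^{-1})$ under both the truth and the alternatives.*

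*(b) If $m=O(1)$, there is a sequence of alternatives, with $d\mu'/d\mu$ bounded above and below, such that no estimator of $\theta$ is consistent under both.*

## 5 Efficiency with a Budget Constraint

Assume in this section that $\mathbb E|s|^2<\infty$ and that the full-data information $V_{\rm full}=n\mathbb E[pq\,s^{\otimes2}]$ is nonsingular. The probability measure

$$\mu_{\rm inf}(dx)=d^{-1}\,n\,pq\,s^TV_{\rm full}^{-1}s\ \mu(dx)$$

records where in covariate space this information lies.

**Theorem 4 (Lossless Downsampling).** *For every $u\in\mathbb R^d$,*

$$u^T(V_{\rm full}-V)u=\min_{k\in\mathbb R}\ n\mathbb E\Big[\frac{1-w}w(p\,u^Ts-k)^2\Big].\tag{2}$$

*Hence $V\preceq V_{\rm full}$, and $V$ is nondecreasing in $\alpha$. If $(1-\alpha)p(X)/\alpha\to0$ in $\mu_{\rm inf}$-probability, then $V\sim V_{\rm full}$. When $\alpha/p_1\to\infty$, we have $V\sim J$, and this condition is also necessary.*

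So $\alpha$ must be compared with the event probability at the informative covariates, which can be far larger than $p_1$.

Following [1, 15], we measure cost by the product of the retained fraction and the variance:

$$C(\alpha)=\{p_1+\alpha(1-p_1)\}\operatorname{tr}V^{-1}.$$

We minimize $C$ itself, whereas [1] uses the reciprocal trace of the information as a surrogate for the variance.

**Theorem 5 (Optimal Downsampling Rate).** *The function $\alpha\mapsto1/\operatorname{tr}V^{-1}$ is concave on $(0,1)$. The minimizers of $C$ in $(0,1)$ are exactly the solutions of*

$$\{p_1+\alpha(1-p_1)\}\ n\mathbb E\Big[\frac q{w^2}\big|V^{-1}(ps-b/v)\big|^2\Big]=(1-p_1)\operatorname{tr}V^{-1}.\tag{3}$$

*If there is no solution, $C$ is monotone. If $p_1<1/2$, the balanced rate $\alpha_0=p_1/(1-p_1)$ satisfies $C(\alpha_0)\le2\inf_\alpha C(\alpha)$.*

## 6 Application to Logistic and Probit Regression

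Say that downsampling has *efficiency $e$* if $V\sim eV_{\rm full}$ and

$$V_{\rm full}^{1/2}(\hat\theta-\theta_*)\overset d\to\mathcal N(0,e^{-1}I_d),$$

with this limit optimal in the sense of Theorem 2 and Remark 1. In both propositions below, $\theta_*\ne0$ is fixed, $\sigma=|\theta_*|$, and $\tau_n\to\infty$.

**Proposition 3 (Logistic Link, Student Covariates).** *Let $F$ be logistic, and let $X$ be standard multivariate Student with $\nu>2$ degrees of freedom. If $\tau_n=O(\log n)$ and $\alpha\in(0,1)$ is fixed, the efficiency is*

$$\frac{\alpha\log(1/\alpha)}{1-\alpha}.$$

Keeping one percent of the negatives therefore retains about $4.7\%$ of the information, although the number of retained negatives per positive tends to infinity. Student covariates appear in the simulations of [3] but lie outside the assumptions of [1–4].

**Proposition 4 (Probit Link, Gaussian Covariates).** *Let $F=\Phi$ and $X\sim\mathcal N(0,I_d)$, and suppose $np_1\ge n^{\gamma_0}$ for some $\gamma_0>0$. Fix $y\in\mathbb R$ and take*

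$$\alpha=\bar\Phi\Big(\frac{\tau_n}{1+\sigma^2}-\frac{\sigma y}{\sqrt{1+\sigma^2}}\Big).$$

*Then $\alpha=p_1^{1/(1+\sigma^2)+o(1)}$, and the efficiency is $\Phi(y)$. Consequently, for $\alpha=p_1^\gamma$ with $\gamma>0$, the matrix $V_{\rm full}^{-1/2}VV_{\rm full}^{-1/2}$ tends to $I_d$ if $\gamma<1/(1+\sigma^2)$ and to $0$ if $\gamma>1/(1+\sigma^2)$.*

### 6.1 A Numerical Example

In the model of Proposition 1, $h=e^{-X/2}$. Direct integration gives

$$\mathsf V(\infty)=16-26e^{-1/2}\approx0.230,\qquad \mathsf V(0)=\frac1{8(e^{1/2}-1)}\approx0.193 .$$

About $84\%$ of the information thus survives as $r\downarrow0$.

The limiting cost is proportional to $(\mathbb Eh+r)/\mathsf V(r)$. Here $\mathbb Eh\approx0.787$ and $\mathsf V'(0)\approx0.047$, so $\mathbb Eh\cdot\mathsf V'(0)<\mathsf V(0)$. By concavity, the infimum of the cost is its value at $r=0$, about $4.08$. The formula in [1, Theorem 3] gives $r\approx1.13$, where the cost exceeds $8.3$ even for an efficient estimator.

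## 7 Discussion

The conditional likelihood and one counting identity together capture all first-order information in a downsample. This determines both the best estimator and the rates at which downsampling is free or cost-optimal.

Our results assume a fixed dimension and a correctly specified link. When $\bar\ell=0$ and $m=O(\sqrt N)$, the Gaussian model in Theorem 2(a) can be intrinsically curved. Theorem 1(c) still describes the estimator there, but we do not claim a sharp minimax constant.

---

# Supplementary Material

Throughout, $t=J^{1/2}(\theta-\theta_*)$ and $\bar s=J^{-1/2}s$, so $|\bar s|\le\epsilon$. We put $\bar b=J^{-1/2}b/\sqrt v$ and $k(t)=M(\theta)/\sqrt v$. Then $|\bar b|=\beta$ and $\Gamma=(t,k(t))$. The radius $R$ is arbitrary but fixed, and constants $C$ may depend on $R,K,d$. Two standard results are stated in Section B.4.

## A Lemmas and Proofs for the Proposed Estimator

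Lemmas 1–5 assume Assumptions 1 and 2.

**Lemma 1.** *Let $\eta_\theta=\log\{p_\theta/(1-p_\theta)\}$ and $e=s(x)^T(\theta-\theta_*)$ with $x\in\mathcal X$. If $|e|\le1/(2K)$, then $\eta_\theta-\eta=e+O(e^2)$. Each of*

$$a_\theta,\quad p_\theta,\quad 1-p_\theta,\quad \rho_\theta,\quad 1-\rho_\theta,\quad w_\theta,\quad 1-w_\theta$$

*equals its value at $\theta_*$ times $1+O(|e|)$. The constants depend only on $K$.*

*Proof.* Assumption 1 gives $|a_\theta/a-1|\le K|e|$. Integrating along the segment from $\theta_*$ to $\theta$ gives the expansion of $\eta_\theta$. The log odds of $\rho_\theta$ are $\eta_\theta-\log\alpha$, so the logarithms of $p_\theta,1-p_\theta,\rho_\theta,1-\rho_\theta$ are 1-Lipschitz in $\eta_\theta$. Finally, $w_\theta=p_\theta/\rho_\theta$ and $1-w_\theta=(1-\alpha)(1-p_\theta)$. ∎

**Lemma 2.** *With probability tending to one, Step 1 has unique solutions. Moreover*

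$$J^{1/2}(\check\theta-\theta_*)=J^{-1/2}U+o_P(1),$$

*and $\hat J\sim J$ and $\hat v/v\to1$ in probability.*

*Proof.* Let $g$ be either the constant $\underline a$ or the function $a_{\theta_*}$, and put $A_g=n\mathbb E[w\rho(1-\rho)\,ga\,XX^T]$. Then

$$(\underline a/\overline a)J\preceq A_g\preceq J,\qquad \sup_{\mathcal X}s^TA_g^{-1}s\le\epsilon^2,\qquad \mathbb ES_g(\theta_*)=0,\qquad \operatorname{Cov}S_g(\theta_*)\preceq A_g .$$

The Jacobian of $S_g$ is $\dot S_g(\theta)=\sum_i\delta_i[g\rho_\theta(1-\rho_\theta)a_\theta](X_i)X_iX_i^T$. The matrix $A_g^{-1/2}\dot S_g(\theta_*)A_g^{-1/2}$ has mean $I_d$. Its summands are independent and positive semidefinite, with trace at most $\epsilon^2$. Hence, in Frobenius norm,

$$\mathbb E\big\|A_g^{-1/2}\dot S_g(\theta_*)A_g^{-1/2}-I_d\big\|_F^2\le d\epsilon^2.\tag{4}$$

We now use a convexity argument of the type in [16]. Let $\tilde g$ be a possibly random weight with $\sup_{\mathcal X}|\tilde g/g-1|=o_P(1)$ and $A_g^{-1/2}S_{\tilde g}(\theta_*)=O_P(1)$. By Lemma 1 and (4), uniformly in $|y|\le R$,

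$$A_g^{-1/2}S_{\tilde g}(\theta_*+A_g^{-1/2}y)=A_g^{-1/2}S_{\tilde g}(\theta_*)+y+o_P(1).$$

For large $R$, this gradient points outward on $|y|=R$ with probability as close to one as desired. The underlying convex function then has a minimizer inside the ball. It is unique because the Jacobian is positive definite there. This root satisfies

$$A_g^{1/2}(\theta-\theta_*)=-A_g^{-1/2}S_{\tilde g}(\theta_*)+o_P(1).\tag{5}$$

First take $\tilde g=g=\underline a$, which has the same root as $S_1$. This gives $A_{\underline a}^{1/2}(\tilde\theta-\theta_*)=O_P(1)$, and therefore $\sup_{\mathcal X}|a_{\tilde\theta}/a-1|=O_P(\epsilon)$.

Next, for $\theta(y)=\theta_*+A_{\underline a}^{-1/2}y$ and $|y|\le R$, consider

$$f_y=\delta\,(a_{\theta(y)}-a)(Y-\rho)J^{-1/2}X .$$

These functions have mean zero and vanish at $y=0$. By Assumption 1 they are Lipschitz in $y$ with constant $L=K\epsilon\,\delta|Y-\rho||\bar s|$, and $n\mathbb EL^2=dK^2\epsilon^2$. Lemma 6, applied to each coordinate, gives

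$$J^{-1/2}S_{a_{\tilde\theta}}(\theta_*)=J^{-1/2}S_a(\theta_*)+o_P(1)=-J^{-1/2}U+o_P(1).$$

Now (5), with $g=a$ and $\tilde g=a_{\tilde\theta}$, gives the expansion of $\check\theta$.

By Lemma 1, replacing $\check\theta$ by $\theta_*$ changes $\hat J$ and $\hat v$ by a relative $o_P(1)$. The claim for $\hat J$ then follows from (4). At $\theta_*$, the sum defining $\hat v$ has mean $v$ and variance at most $v\sup(1-w)/w^2=o(v^2)$. ∎

**Lemma 3.** *Uniformly in $|t|\le R$,*

$$\hat M(\theta)/\sqrt v=k(t)-W+o_P(1),\qquad |k(t)-\bar b^Tt|\le C\epsilon\kappa .$$

*Also $\beta\le\kappa\le\epsilon\sqrt v$ and $\kappa^2\le dp_1/\alpha$. The inequalities $\beta^2\le\kappa^2\le dp_1/\alpha$ require only that $J$ be finite and nonsingular.*

*Proof.* Put $f_t=\delta(1/w-1/w_\theta)/\sqrt v$. Then $\hat M(\theta)/\sqrt v=-W+\sum_if_t(X_i,\delta_i)$ and $n\mathbb Ef_t=k(t)$. By Lemma 1,

$$\nabla_tf_t=\frac{\delta(1-w_\theta)\rho_\theta J^{-1/2}s_\theta}{w_\theta\sqrt v}=(1+O(\epsilon))\frac{\delta(1-w)\rho\,\bar s}{w\sqrt v},$$

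where the factor $1+O(\epsilon)$ is a scalar. Taking expectations gives $|\nabla k(t)-\bar b|\le C\epsilon\kappa$. The Lipschitz constant $L=C\epsilon\,\delta(1-w)/(w\sqrt v)$ satisfies $n\mathbb EL^2\le C^2\epsilon^2$, so Lemma 6 gives the expansion of $\hat M$.

The bound $\beta\le\kappa$ is the triangle inequality, and $\kappa\le\epsilon\sqrt v$ follows from $\rho\le1/w$. Since $n\mathbb E[w\rho(1-\rho)|\bar s|^2]=d$, the Cauchy–Schwarz inequality gives

$$\kappa^2v\le d\,n\mathbb E\Big[\frac{1-w}w\cdot\frac{(1-\alpha)p}\alpha\Big]\le\frac{d\,v\,p_1}\alpha .$$

The last step is Chebyshev's association inequality, because $(1-w)/w$ is a decreasing function of $p$. ∎

**Proof of Proposition 1.** Let a bar denote an average over the retained sample, and let $\dot w$ be the derivative of $w_\theta$ at $\theta_*$. Since $(Y-p)s=(Y-\rho)s+\dot w/w$,

$$L_n'(\theta_*)=U+S\Big\{\overline{\dot w/w}-\overline{\dot w}/\overline w\Big\}=U-S\,\frac{\widehat{\operatorname{Cov}}(\dot w/w,\,w)}{\overline w}.$$

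Write $w=\alpha(1+c_nh_n)$, where $c_n=(1-\alpha)\pi_n/\alpha\sim N/m$. The subtracted term equals

$$Sc_n^2\ \widehat{\operatorname{Cov}}\Big(\frac{h_n'X}{1+c_nh_n},\,h_n\Big)\Big/\,\overline{1+c_nh_n}.$$

We have $S/m\to\mathbb E[1+ch]$ in probability. Given $S$, the retained covariates are i.i.d. with density proportional to $1+c_nh_n$. The empirical covariance therefore converges to the covariance of $-X/(e^{X/2}+c)$ and $e^{-X/2}$ under the density proportional to $1+ch$. Both functions are strictly decreasing on $[0,1]$, so this limit is positive.

Also $U=O_P(\sqrt N)=o_P(N^2/m)$. Hence $L_n'(\theta_*)=-(c_1+o_P(1))N^2/m$ for some $c_1>0$.

On a fixed neighborhood of $\theta_*$, each retained logistic term has second derivative $O(\pi_n)$, and $(\log\overline{w_\theta})''=O(c_n)$. So $\sup|L_n''|\le c_2N$ there with probability tending to one. For small $c'$, it follows that $L_n'$ has no zero within $c'N/m$ of $\theta_*$. ∎

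## B Proofs for Asymptotic Analysis

### B.1 Proof of Theorem 1

Define

$$D=\begin{pmatrix}J^{1/2}\\ b^T/\sqrt v\end{pmatrix}V^{-1/2},\qquad \mathbf n=\frac1{\sqrt{1+\beta^2}}\begin{pmatrix}-\bar b\\1\end{pmatrix}.$$

The columns of $D$ are an orthonormal basis of the hyperplane $\{(t,\bar b^Tt)\}$. The vector $\mathbf n$ is its unit normal, and $\Psi=D^T\Gamma$.

**Lemma 4.** *The vector $\xi$ has mean zero and covariance $I_{d+1}$, and $D^T\xi\overset d\to\mathcal N(0,I_d)$. If $v\to\infty$, then $\xi\overset d\to\mathcal N(0,I_{d+1})$.*

*Proof.* We have $\operatorname{Cov}U=J$ and $\operatorname{Var}W=1$. The two are uncorrelated because $\mathbb E[Y-\rho\mid X,\delta=1]=0$. The summands of $J^{-1/2}U$ are bounded by $\epsilon$. Those of $W$ are bounded by $\max\{1,\sup(1-w)/w\}/\sqrt v$, and $\sup(1-w)/w=o(\sqrt v)$ by Assumption 2.

If $v\to\infty$, Lindeberg's theorem applies to $\xi$. If $v$ is bounded, it applies to $J^{-1/2}U$, and the last row of $D$ has norm at most $\beta\le\epsilon\sqrt v\to0$. Every subsequence has a further subsequence of one of these two types along which $D$ converges. The claim for $D^T\xi$ follows. ∎

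**Lemma 5.** *Suppose $\epsilon\kappa=o(1+\beta)$. Then $\sup_{|t|\le R}|\mathbf n^T\Gamma|\to0$. For large $n$ and each $|u|\le R$, there is a $\theta$ with $\Psi(\theta)=u$ and $\Gamma(\theta)=Du+o(1)$, uniformly in $u$.*

*Proof.* The first claim follows from Lemma 3, since $\mathbf n^T\Gamma=(k(t)-\bar b^Tt)/\sqrt{1+\beta^2}$.

For the second, write $Du+y\mathbf n=(t_y,z_y)$ for $|y|\le1$. Then $|t_y|\le R+1$ and

$$z_y-k(t_y)=y\sqrt{1+\beta^2}-\{k(t_y)-\bar b^Tt_y\}.$$

This is continuous in $y$, so Lemma 3 gives a zero with $|y|\le C\epsilon\kappa/\sqrt{1+\beta^2}=o(1)$. At that zero, $Du+y\mathbf n$ lies in the range of $\Gamma$, and $D^T(Du+y\mathbf n)=u$. ∎

*Part (c).* By Lemma 2, uniformly in $\theta$,

$$Q(\theta)=(1+o_P(1))\Big\{\big|t-J^{-1/2}U+o_P(1)\big|^2+\hat M(\theta)^2/v\Big\}.$$

Since $Q(\hat\theta)\le Q(\theta_*)=O_P(1)$, the point $\hat t=J^{1/2}(\hat\theta-\theta_*)$ is $O_P(1)$. Lemma 3 then gives $k(\hat t)=O_P(1)$. It also gives

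$$\sup_{|\Gamma(\theta)|\le R}\big|Q(\theta)-|\xi-\Gamma(\theta)|^2\big|=o_P(1).\tag{6}$$

Because $\Gamma(\theta_*)=0$, the infimum of $|\xi-\Gamma(\theta)|$ may be restricted to $|\Gamma(\theta)|\le2|\xi|=O_P(1)$. So (6) proves the displayed identity in (c). Its last sentence follows from Lemma 4 and $\kappa\le\epsilon\sqrt v$.

*Part (b).* By Pythagoras' theorem and the first claim of Lemma 5,

$$|\xi-\Gamma(\hat\theta)|^2=|D^T\xi-\Psi(\hat\theta)|^2+(\mathbf n^T\xi)^2+o_P(1).$$

The second claim of Lemma 5, with $u=D^T\xi$, bounds the infimum in (c) by $(\mathbf n^T\xi)^2+o_P(1)$. Therefore

$$\Psi(\hat\theta)=D^T\xi+o_P(1),\qquad \Gamma(\hat\theta)=(I_{d+1}-\mathbf n\mathbf n^T)\xi+o_P(1).\tag{7}$$

By (6), $Q(\theta_*)-Q(\hat\theta)=|D^T\xi|^2+o_P(1)$. Lemma 4 gives both limits.

*Part (a).* If $\epsilon\kappa\to0$, Lemma 3 gives $\Gamma=(t,\bar b^Tt)+o(1)$. Multiplying by $D^T$,

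$$\Psi(\theta)=V^{1/2}(\theta-\theta_*)+o(1)\quad\text{uniformly in }|t|\le R.\tag{8}$$

Now apply (b). The sufficient condition follows from $\kappa^2\le dp_1/\alpha$. ∎

### B.2 Proof of Theorem 2

*Part (a).* Write $\theta=\theta_n$ and define

$$\frac{d\mu'}{d\mu}=\frac w{w_\theta}\Big(1+\gamma\frac{1-w}w\Big),\qquad \gamma=\frac{M(\theta)}{n\mathbb E[(1-w)/w_\theta]}.$$

The choice of $\gamma$ makes the total mass one. By Lemma 1, $\gamma\sqrt v=k(t)+o(1)=O(1)$, so Assumption 2 gives $|\gamma|\sup(1-w)/w\to0$. Lemmas 1 and 3 also give $|\gamma|\le C\kappa/\sqrt v\le C\epsilon$. Thus $\mu'$ is a probability measure for large $n$, and its density tends uniformly to one.

Put $\zeta=\delta/w(X)-1$. Under $(\theta,\mu')$,

$$\mathbb P(\delta=1,X\in dx)=w\{1+\gamma(1/w-1)\}\mu(dx),\qquad \mathbb P(\delta=0)=(1-\gamma)\int(1-w)\,d\mu .$$

So the likelihood ratio of $(\delta,\delta X)$ is exactly $1+\gamma\zeta$. The variable $\gamma\zeta$ is uniformly $o(1)$, and $\sum_i(\gamma\zeta_i)^2$ has mean $\gamma^2v$ and variance $o(1)$. Therefore

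$$\sum_i\log(1+\gamma\zeta_i)=k(t)W-\tfrac12k(t)^2+o_P(1).$$

It remains to treat the labels. By Lemma 1, $e_i:=(\eta_\theta-\eta)(X_i)=(1+O(\epsilon))\,\bar s(X_i)^Tt$. The conditional log likelihood ratio is

$$\sum_i\delta_i\{Y_i-\rho(X_i)\}e_i-\frac{1+O(\epsilon)}2\sum_i\delta_i[\rho(1-\rho)](X_i)\,e_i^2 .$$

The first sum differs from $t^TJ^{-1/2}U$ by a centered variable of variance $O(\epsilon^2)$. The second sum is $|t|^2+o_P(1)$ by (4). Adding the two log likelihood ratios proves (a).

*Part (b).* Take $\theta_{n,u}$ from Lemma 5, with $\theta_{n,0}=\theta_*$, and take $\mu_{n,u}$ from part (a). The log likelihood ratio is $u^TD^T\xi-|u|^2/2+o_P(1)$. Lemma 7, applied to the statistics $\Psi(T_n)$, gives the lower bound.

By contiguity, (7) persists under the alternatives. So $\Psi(\hat\theta)-u\overset d\to\mathcal N(0,I_d)$ under each of them, which gives equality.

If $\epsilon\kappa\to0$, apply the same argument to $V^{1/2}(T_n-\theta_*)$, using (8) and the uniform continuity of $\mathcal L$. ∎

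### B.3 Proofs of Theorem 3 and Proposition 2

**Proof of Theorem 3.** We have $a(\tau_n+\cdot)=-h_n'/\{h_n(1-\pi_nh_n)\}$. For large $n$, on the interval of Assumption 3, this is bounded away from zero and infinity and is uniformly Lipschitz. Hence Assumption 1 holds, $\overline a/\underline a=O(1)$, and $s\to\ell$ uniformly.

Also $w\asymp\alpha+\pi_n$ and $\alpha pq/w\asymp\min(\alpha,\pi_n)$ uniformly on $\mathcal X$. Thus $\epsilon^2\asymp1/\min(m,N)$, and the right side of (1) is $O(1/(m+N))$. This proves Assumption 2. Finally, $\epsilon^2p_1/\alpha\asymp N/\{m\min(m,N)\}$, which tends to zero if $m/\sqrt N\to\infty$.

*(a)* If $r<\infty$, then $w/\pi_n\to r+h$ uniformly. Hence

$$\frac JN\to\mathbb E\Big[\frac{rh\,\ell^{\otimes2}}{r+h}\Big],\qquad \frac bn\to\mathbb E\Big[\frac{h\ell}{r+h}\Big],\qquad \frac{v\pi_n}n\to\mathbb E\Big[\frac1{r+h}\Big],$$

so $V/N\to\mathsf V(r)$. If $r=\infty$, then $\beta\to0$ and $\alpha/w\to1$, so $V/N\to\mathsf V(\infty)$. Apply Theorem 1(a).

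*(b)* If $m/N\to0$, then $w_\theta/\pi_n\to h(\theta^Tx)$ with two derivatives, uniformly for $\theta$ near $\theta_*$. Consequently $J/m\to\Lambda$, $b/n\to\bar\ell$ and $\sqrt v/n\sim\sigma_0/\sqrt N$. Moreover

$$\nabla^2M(\theta)/n=-\mathbb E[w\,\nabla^2(1/w_\theta)]\to-H\quad\text{as }n\to\infty\text{ and }\theta\to\theta_* .$$

For $\Delta=\theta-\theta_*\to0$, Taylor's formula therefore gives

$$(b/n)^T\Delta=(1+o(1))\frac{\sigma_0}{\sqrt N}\,k(t)+\tfrac12\Delta^TH\Delta+o(|\Delta|^2).\tag{9}$$

If $\bar\ell\ne0$, then $\beta^2\asymp N/m$, while $\kappa^2=O(N/m)$. So $\epsilon\kappa=o(\beta)$. Also $\mathbf n\to(-e,0)$, where $e=\Lambda^{-1/2}\bar\ell/|\Lambda^{-1/2}\bar\ell|$. Since $v\to\infty$, equation (7) and Lemma 4 give

$$\Gamma(\hat\theta)\overset d\to\big((I_d-ee^T)Z,\ Z_0\big),$$

with $(Z,Z_0)$ standard normal. Put $G=\Lambda^{-1/2}(I_d-ee^T)Z$ and substitute in (9).

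*(c)* Theorem 1(c) gives $\hat\Delta:=\hat\theta-\theta_*=O_P(m^{-1/2})$ and $k(\hat t)=O_P(1)$. Since $H\succ0$, equation (9) gives $|\hat\Delta|^2\le C(|b|/n)|\hat\Delta|+O_P(N^{-1/2})$. ∎

**Proof of Proposition 2.** *(a)* Choose $y$ with $\lambda\sigma_0y+\frac{1-\lambda}2u^THu\ne0$. The point $(\Lambda^{1/2}u,y)$ is orthogonal to the limit of $\mathbf n$. Lemma 5 therefore gives $\theta_n$ with $\Gamma(\theta_n)\to(\Lambda^{1/2}u,y)$.

By (9), $|(b/n)^T(\theta_n-\theta_*)|\asymp N^{-1/2}+m^{-1}$. By Theorem 2(a) and Le Cam's first lemma, the corresponding alternatives are contiguous. An estimator with error of smaller order under both laws would distinguish them with probability tending to one, a contradiction.

*(b)* Here $\alpha/\pi_n\to0$, so $M(\theta)/n\to\mathbb E[1-h(\theta_*^TX)/h(\theta^TX)]$. The limit vanishes at $\theta_*$ and has gradient $\bar\ell\ne0$ there. For large $n$, $M$ thus takes both signs on a small fixed sphere around $\theta_*$. The sphere is connected, so it contains a zero $\theta_n$ of $M$.

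Then $\mu'=(w/w_{\theta_n})\mu$ is a probability measure, and $(\delta,\delta X)$ has the same law under $(\theta_n,\mu')$ and $(\theta_*,\mu)$. The total variation distance for one observation is $\mathbb E[w|\rho-\rho_{\theta_n}|]\le C\alpha$, because $1-\rho_\theta\le\alpha/w_\theta$. The two samples can therefore be coupled to agree with probability at least $(1-C\alpha)^n$. This is bounded away from zero when $m=O(1)$. ∎

### B.4 Technical Lemmas

**Lemma 6** ([17, Example 19.7 and Corollary 19.35]). *Let $O_1,\dots,O_n$ be i.i.d. Suppose $f_0=0$ and $|f_t(o)-f_{t'}(o)|\le L(o)|t-t'|$ on the ball $|t|\le R$ of $\mathbb R^d$. Then, for a constant $C_d$ depending only on $d$,*

$$\mathbb E\sup_{|t|\le R}\Big|\sum_i\{f_t(O_i)-\mathbb Ef_t\}\Big|\le C_dR\,(n\mathbb EL^2)^{1/2}.$$

**Lemma 7** (Hájek and Le Cam; [17, Chapter 6] and [18, Theorem 3.11.5]). *Suppose that, under $P_{n,0}$, $\Delta_n\overset d\to\mathcal N(0,I_d)$ and*

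$$\log(dP_{n,u}/dP_{n,0})=u^T\Delta_n-|u|^2/2+o_P(1)\quad\text{for every }u\in\mathbb R^d .$$

*Then $P_{n,u}$ and $P_{n,0}$ are mutually contiguous, and $\Delta_n\overset d\to\mathcal N(u,I_d)$ under $P_{n,u}$. For all statistics $T_n$ and losses $\mathcal L$ as in Theorem 2,*

$$\sup_{\mathcal U\text{ finite}}\liminf_n\max_{u\in\mathcal U}\mathbb E_{n,u}\mathcal L(T_n-u)\ge\mathbb E\mathcal L(Z).$$

## C Proofs for Efficiency with a Budget Constraint

Put $\psi=(1-w)/w$.

**Proof of Theorem 4.** We have

$$V_{\rm full}-J=n\mathbb E[\psi p^2s^{\otimes2}],\qquad b=n\mathbb E[\psi ps],\qquad v=n\mathbb E\psi .$$

The quadratic in (2) is minimized at $k=u^Tb/v$, which proves the identity. Monotonicity follows because $\psi$ decreases in $\alpha$.

Next, $J\preceq V\preceq V_{\rm full}$ and

$$d^{-1}\operatorname{tr}(V_{\rm full}^{-1}J)=\int\frac{d\mu_{\rm inf}}{1+(1-\alpha)p/\alpha}.$$

So $J\sim V_{\rm full}$ if and only if $(1-\alpha)p/\alpha\to0$ in $\mu_{\rm inf}$-probability. This proves sufficiency. By Lemma 3, $V\preceq(1+\beta^2)J\preceq(1+dp_1/\alpha)J$. If $\alpha/p_1\to\infty$, this gives $V\sim J$ and hence necessity. ∎

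**Proof of Theorem 5.** Fix $u$. Let $nf(\alpha)$ be the right side of (2), and put $e=u^T(ps-b/v)$. We have $\partial_\alpha\psi=-q/w^2$ and $\partial_\alpha^2\psi=2q^2/w^3$. Differentiating the minimum of the quadratic gives

$$f'=-\mathbb E\Big[\frac{qe^2}{w^2}\Big],\qquad f''=2\mathbb E\Big[\frac{q^2e^2}{w^3}\Big]-\frac{2\,(\mathbb E[qe/w^2])^2}{\mathbb E\psi}.\tag{10}$$

Since $\mathbb E[\psi e]=0$ and $\psi=(1-\alpha)q/w$, we have $\mathbb E[qe/w]=0$. Thus $\mathbb E[qe/w^2]=\mathbb E[\psi\,qe/w]$. By the Cauchy–Schwarz inequality and $\psi\le1/w$, the square of this expectation is at most $\mathbb E\psi\cdot\mathbb E[q^2e^2/w^3]$. Hence $f''\ge0$, and $u^TVu$ is concave in $\alpha$.

It follows that

$$\mathcal E(\alpha):=1/\operatorname{tr}V^{-1}=\min\{\operatorname{tr}(B^TVB):B\in\mathbb R^{d\times d},\ \operatorname{tr}B=1\}$$

is positive, concave and nondecreasing. The derivative of $1/C$ has the sign of

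$$\{p_1+\alpha(1-p_1)\}\mathcal E'(\alpha)-(1-p_1)\mathcal E(\alpha).$$

This expression is continuous and nonincreasing, so its zeros are exactly the minimizers of $C$. If it has no zero, $C$ is monotone. By (10), $\partial_\alpha V=n\mathbb E[qw^{-2}(ps-b/v)^{\otimes2}]$, so the zeros are the solutions of (3).

Finally, $\mathcal E(\alpha)\le\max(1,\alpha/\alpha_0)\,\mathcal E(\alpha_0)$. Therefore

$$C(\alpha)=\frac{p_1(1+\alpha/\alpha_0)}{\mathcal E(\alpha)}\ge\frac{p_1}{\mathcal E(\alpha_0)}=\frac{C(\alpha_0)}2 .\qquad∎$$

## D Proofs for Application to Logistic and Probit Regression

Rotate coordinates so that $\theta_*=(\sigma,0,\dots,0)$, and put $z=\tau_n+\sigma X_{(1)}$, where $X_{(1)}$ is the first coordinate. By symmetry, $J$ and $V_{\rm full}$ are diagonal. For the fixed rate in Proposition 3 and the displayed rate in Proposition 4 we have $\alpha/p_1\to\infty$, so $V\sim J$ by Theorem 4. Lemma 3 then shows that $\epsilon\kappa\to0$ once Assumption 2 is checked.

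**Proof of Proposition 3.** Here $a\equiv1$ and $p_1\to0$. Let $f_\nu$ be the univariate Student density. Each diagonal entry of $V_{\rm full}$ has the form

$$\frac n\sigma\int F(z)\bar F(z)\,g\Big(\frac{z-\tau_n}\sigma\Big)dz,$$

with $g(y)=y^2f_\nu(y)$ for the first coordinate and $g(y)=(\nu+y^2)f_\nu(y)/(\nu-1)$ for the others. The corresponding entry of $J$ has the extra factor $\alpha/w$ in the integrand.

In both cases $g(y)$ is asymptotic to a positive multiple of $|y|^{1-\nu}$, and $g(y)\le C(1+|y|)^{1-\nu}$. So the ratio $g((z-\tau_n)/\sigma)/g(-\tau_n/\sigma)$ tends to one and is at most $C(1+|z|)^{\nu-1}$. Since $F\bar F=F'\le e^{-|z|}$, dominated convergence applies. It shows that the entries of $V_{\rm full}$ have order $n\tau_n^{1-\nu}$, and that each ratio of an entry of $J$ to the entry of $V_{\rm full}$ tends to

$$\int_0^1\frac{\alpha\,dp}{\alpha+(1-\alpha)p}=\frac{\alpha\log(1/\alpha)}{1-\alpha}.$$

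Truncate at $|X|\le R_n=n^{1/\nu}\log n$. Then $n\mathbb P(|X|>R_n)\to0$. Apart from a normalizing factor $1+o(1)$, both matrices change by $O(nR_n^{2-\nu})=o(n\tau_n^{1-\nu})$. For the truncated law, $\epsilon^2=O(R_n^2\tau_n^{\nu-1}/n)\to0$, and the right side of (1) is $O(1/n)$. Theorems 1 and 2 apply through Remark 1. ∎

**Proof of Proposition 4.** Let $\varphi$ be the normal density. Here $a=\varphi/(\Phi\bar\Phi)$ satisfies $a(z)\asymp1+|z|$, and $a(z)\sim z$ as $z\to\infty$. The derivative $(1/a)'=1-2\Phi+z\Phi\bar\Phi/\varphi$ is bounded, so Assumption 1 holds. Also $p_1=\bar\Phi(\tau_n/\sqrt{1+\sigma^2})$. This gives $\log\alpha/\log p_1\to1/(1+\sigma^2)$ and $\tau_n=O(\sqrt{\log n})$.

Each diagonal entry of $V_{\rm full}$ is $n\mathbb E[\varphi(z)g(z)]$, with $g(z)=a(z)(z-\tau_n)^2/\sigma^2$ or $g(z)=a(z)$. Reweighting $z\sim\mathcal N(\tau_n,\sigma^2)$ by $\varphi(z)$ gives the law of

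$$z_0+\varsigma Z_0,\qquad z_0=\frac{\tau_n}{1+\sigma^2},\qquad \varsigma=\frac\sigma{\sqrt{1+\sigma^2}},\qquad Z_0\sim\mathcal N(0,1).$$

The ratio $g(z_0+\varsigma Z_0)/g(z_0)$ tends to one and is at most $C(1+|Z_0|)^3$. Since $\alpha=\bar\Phi(z_0-\varsigma y)$ and $z_0\to\infty$,

$$\frac\alpha w=\Big\{1+(1-\alpha)\frac{\bar\Phi(z_0+\varsigma Z_0)}{\bar\Phi(z_0-\varsigma y)}\Big\}^{-1}\to\mathbf 1\{Z_0>-y\}\quad\text{almost surely.}$$

Dominated convergence gives $J\sim\Phi(y)V_{\rm full}$. It also gives $V_{\rm full}\succeq c_3np_1I_d$ for some $c_3>0$, because $\mathbb E\varphi(z)=\varphi(\tau_n/\sqrt{1+\sigma^2})/\sqrt{1+\sigma^2}$.

Truncate at $|X|\le C\sqrt{\log n}$ with $C$ large. Then $n\mathbb P(|X|>C\sqrt{\log n})\to0$, and both matrices change by a relative $o(1)$. For the truncated law, $\overline a/\underline a=O(\sqrt{\log n})$ and $|s|=O(\log n)$. Hence $\epsilon^2=O((\log n)^{5/2}/(np_1))\to0$. The right side of (1) is $O(1/(n\alpha))\to0$. Theorems 1 and 2 apply through Remark 1.

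The last assertion follows from the monotonicity in Theorem 4 by letting $y\to\pm\infty$. ∎

## References

[1] Y. Chen, J. Blanchet, K. Dembczynski, L. F. Nern and A. Flores. Optimal downsampling for imbalanced classification with generalized linear models. *AISTATS*, 2025. arXiv:2410.08994.

[2] H. Wang. Logistic regression for massive data with rare events. *ICML*, 2020.

[3] H. Wang, A. Zhang and C. Wang. Nonuniform negative sampling and log odds correction with rare events data. *NeurIPS*, 2021.

[4] J. Wang, H. Wang, Q. Zhang and H. H. Zhang. Scale-invariant optimal sampling for rare-events data with sparse models. arXiv:2608.22597, 2026.

[5] S. R. Cosslett. Maximum likelihood estimator for choice-based samples. *Econometrica* 49, 1981.

[6] G. W. Imbens. An efficient method of moments estimator for discrete choice models with choice-based sampling. *Econometrica* 60, 1992.

[7] A. J. Scott and C. J. Wild. Fitting regression models to case-control data by maximum likelihood. *Biometrika* 84, 1997.

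[8] N. Breslow, B. McNeney and J. A. Wellner. Large sample theory for semiparametric regression models with two-phase, outcome dependent sampling. *Annals of Statistics* 31, 2003.

[9] R. L. Prentice and R. Pyke. Logistic disease incidence models and case-control studies. *Biometrika* 66, 1979.

[10] T. Sei. Infinitely imbalanced binomial regression and deformed exponential families. arXiv:1303.7297, 2013.

[11] M. Su, Q. Wang and R. Wang. A moment-assisted approach for improving subsampling-based MLE with large-scale data. arXiv:2309.09872, 2023.

[12] B. Antoine and E. Renault. Efficient minimum distance estimation with multiple rates of convergence. *Journal of Econometrics* 170, 2012.

[13] D. M. Bates and D. G. Watts. Relative curvature measures of nonlinearity. *Journal of the Royal Statistical Society B* 42, 1980.

[14] W. Fithian and T. Hastie. Local case-control sampling: efficient subsampling in imbalanced data sets. *Annals of Statistics* 42, 2014.

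[15] P. W. Glynn and W. Whitt. The asymptotic efficiency of simulation estimators. *Operations Research* 40, 1992.

[16] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. arXiv:1107.3806, 2011.

[17] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[18] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
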